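# Full and Partial Maximin Shares on Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods form a cycle and bundles must be connected, it may be impossible to give every agent her maximin share. One can then give all agents a fraction of their shares, or give full shares to only some of them. We ask how these guarantees combine: if everybody must receive a fraction $c$ of her maximin share, how many agents can receive all of it? For $n\ge 65$ agents with additive utilities, the worst-case answer takes four values. It is $n-1$ up to a threshold $c=1/(\sqrt n+O(1))$, then $n-2$ up to $c=1/2$, then $\lceil n/2\rceil+1$ up to $c=2/3$, and finally $\lceil n/3\rceil+1$ up to $c=3/4$. No larger fraction can be guaranteed. The fraction $3/4$ itself is attainable for every $n$. Our constructions run in polynomial time for rational utilities and, for $n\ge69$, extend to unicyclic graphs.

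## 1. Introduction

The maximin share criterion of Budish [5] is a standard notion of fairness for indivisible goods. An agent's maximin share is the value she can secure by splitting the goods into as many bundles as there are agents and taking the worst one. Allocations giving all agents this value need not exist [10]. The usual remedy is to guarantee everybody a fraction of her share. Hosseini and Searns [8] proposed instead to give full shares to as many agents as possible, and showed that optimizing the fraction may leave nearly all agents below their shares. Akrami, Garg, Sharma and Taki [1] studied fractions that depend on a priority ranking of the agents. These works place no restrictions on bundles.

Bouveret, Cechlárová, Elkind, Igarashi and Peters [4] introduced the setting in which goods are nodes of a graph and bundles must be connected. They proved that maximin share allocations always exist on trees, but not on cycles. Lonc and Truszczynski [9] showed that on a cycle every agent can be guaranteed $(\sqrt5-1)/2$ of her share. They obtained the optimal coefficient $3/4$ for agents of at most three types, and conjectured that it is valid in general. Blažej, Dębski, Lonc, Piecyk and Rzążewski [3] treated further classes of graphs. We know of no published improvement of the general coefficient for cycles.

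The second remedy is easy to apply on a cycle. If we give nothing to one agent and delete an edge, the theorem on trees gives the other $n-1$ agents their full shares. Similar ordinal guarantees for divisible graphs appear in [2, 7]. However, this solution excludes one agent entirely, while a uniform approximation promises a full share to nobody.

We study what lies between these extremes. Call an agent *satisfied* if she receives at least her maximin share. Call an allocation *$c$-sufficient* if every agent receives at least $c$ times her share. Let $\sigma_n(c)$ be the largest integer such that, for every cycle and every $n$ agents, some $c$-sufficient allocation satisfies at least that many agents. To our knowledge, this function has not been considered before. We prove the following results.

1. For $n\ge65$ there is a number $\gamma_n$ such that
$$
\sigma_n(c)=\begin{cases}
n-1 & \text{if } 0<c\le\gamma_n,\\
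n-2 & \text{if } \gamma_n<c\le 1/2,\\
\lceil n/2\rceil+1 & \text{if } 1/2<c\le 2/3,\\
\lceil n/3\rceil+1 & \text{if } 2/3<c\le 3/4.
\end{cases}
$$
For $c>3/4$, a $c$-sufficient allocation need not exist.

2. The threshold satisfies $\sqrt n-2<1/\gamma_n<\sqrt n+1$. Thus, if one agent bears the whole loss, she can be guaranteed only about $1/\sqrt n$ of her share. If two agents bear it, each keeps half of her share. Any guarantee above one half may leave about half of the agents unsatisfied.

3. For every $n$, some $\frac34$-sufficient allocation satisfies at least $\lceil n/3\rceil-3$ agents. In particular, the coefficient conjectured in [9] is valid.

4. The allocations we construct, with the coefficients $1/\lceil\sqrt n\rceil$, $1/2$, $2/3$ and $3/4$, can be found in polynomial time if the utilities are rational. For $n\ge69$, allocations with the same guarantees exist on all unicyclic graphs.

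Our procedures are variants of the moving knife [6] and use several ideas from [9]. These are the reduction to regular agents, the priority given to agents harmed by the first cut, the choice of that cut by averaging, and the observation that an agent cannot reject many consecutive bundles. We add an exchange procedure that revises earlier assignments without decreasing the number of satisfied agents we count on. We also show that when the knife gets stuck, many agents have almost the same cutting point.

## 2. Definitions and Basic Observations

Goods are the nodes of a connected graph. Each of $n\ge2$ agents has a non-negative additive utility function $u_i$. A *bundle* is a connected, possibly empty, set of goods. An *$n$-split* is a sequence of $n$ disjoint bundles covering all goods, and an *allocation* gives one bundle of an $n$-split to each agent. The *maximin share* of agent $i$ is the maximum of $\min_t u_i(P_t)$ over all $n$-splits $P_1,\dots,P_n$.

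An agent is *regular* if she has an $n$-split into bundles of value exactly 1. The following reduction comes from [9]. We repeat it to show that it preserves the number of satisfied agents.

**Proposition 2.1.** *To prove a lower bound on $\sigma_n(c)$, it suffices to consider regular agents.*

*Proof.* If all maximin shares are 0, every allocation satisfies everybody. Otherwise, replace the utility function of each agent with share 0 by that of an agent with a positive share. For each agent, take an optimal split, lower the values of goods until every bundle is worth exactly her share, and rescale the share to 1. A bundle worth $t$ under the new function is worth at least $t$ times the original share under the original function. $\square$

From now on, unless stated otherwise, agents are regular and the goods $v_1,\dots,v_m$ form a cycle, with indices taken modulo $m$. We call integers *points*. For points $x\le y$, the *arc* $[x,y]$ consists of $v_{x+1},\dots,v_y$. We write
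$$u_i[x,y]=F_i(y)-F_i(x),$$
where $F_i:\mathbb Z\to\mathbb R$ is non-decreasing and $F_i(x+m)=F_i(x)+n$.

For each agent we fix a split into bundles of value 1 and call its boundary points her *cuts*. We normalize $F_i$ to vanish at a cut. Then $F_i$ takes each integer value at some cut. In particular,
$$F_i(x)<J<F_i(x+1)\quad\text{holds for no integers } x \text{ and } J. \tag{1}$$
Reversing the orientation of the cycle replaces $F_i(x)$ with $-F_i(-x)$.

Fix $c\in(0,1)$ and let $\delta=1-c$. An agent *accepts* an arc worth at least $c$ to her, and *rejects* all other arcs.

A *chain* of length $s$, where $0\le s\le n-1$, consists of points $a_0<\dots<a_s$ and $s$ distinct agents, the *owners* of positions $1,\dots,s$. The owner of position $t$ must accept $[a_{t-1},a_t]$. The position is *full* if she values this arc at 1 or more. Agents who own no position are *free*. If $s=n-1$ and the free agent accepts the *closing arc* $[a_{n-1},a_0+m]$, we obtain a $c$-sufficient allocation.

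The *excess* of agent $i$ after $t$ positions is
$$e_i(t)=F_i(a_t)-\lfloor F_i(a_0)\rfloor-t.$$
By her excess in the chain we mean $e_i(s)$. Appending an arc that she rejects lowers her excess by more than $\delta$.

Let $b$ be an integer. Agent $i$ is

- *right-safe* with witness $b$ if $F_i(a_0)\ge b$ and $F_i(a_s)\le b+s+\delta$;
- *left-safe* with witness $b$ if $F_i(a_0)\ge b-\delta$ and $F_i(a_s)\le b+s$.

She is *safe* if one of these conditions holds for some $b$, and *secure* if both hold for the same $b$. Thus, she is right-safe exactly when her excess is at most $\delta$, and secure exactly when it is at most 0. These notions depend only on $a_0$, $a_s$ and $s$.

An agent is *right-near*, *left-near* or *near* at $x$ if she is, respectively, right-safe, left-safe or safe for the chain of length 0 with $a_0=x$. Being near at $x$ means that $F_i(x)$ is within $\delta$ of an integer. Reversing the orientation interchanges right-near and left-near agents.

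Let $K$ be a non-empty set of safe free agents. We fix their witnesses $b_i$, taking $b_i=\lfloor F_i(a_0)\rfloor$ for right-safe agents. For $t>s$, let $y_t$ be the first point such that $F_i(y_t)=b_i+t$ for some $i\in K$. Then
$$F_i(y_t)\le b_i+t\quad\text{for every } i\in K. \tag{2}$$
The arc $[a_s,y_{s+1}]$ is the *offer* of $K$. An agent of $K$ with $F_i(y_{s+1})=b_i+s+1$ is a *claimant* of the offer. We set $\lambda(K)=0$ if all agents of $K$ are secure. Otherwise, we set $\lambda(K)=1$ if all of them are right-safe, and $\lambda(K)=2$ if not.

**Lemma 2.2.** *Suppose that a chain is continued so that $a_0$ never decreases and, while $K$ has free agents, each new arc ends no later than their current offer. Then these agents remain safe with the same witnesses, and the right-safe ones are secure from the first new arc on. If every agent of $K$ receives an offer of which she is a claimant, or the closing arc, then all of them accept their arcs, and at most $\lambda(K)$ of them get less than 1.*

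*Proof.* The first assertion follows from (2). When the chain has length $t$, a claimant values the offer at $b_i+t+1-F_i(a_t)\ge c$. This value is at least 1 if $t>s$ or if she is secure. A safe agent values the closing arc at $F_i(a_0)+n-F_i(a_{n-1})\ge c$, and at 1 or more if she is secure.

Hence only two of the arcs in question can be worth less than 1. One is the first arc after the given chain, provided that some agent of $K$ was not secure. The other is the closing arc, provided that some agent of $K$ was not right-safe. $\square$

Giving the successive offers to claimants yields the following fact.

**Corollary 2.3.** *Suppose that a chain has $f$ full positions and the set $K$ of all its free agents consists of safe agents. Then some $c$-sufficient allocation satisfies at least $f+|K|-\lambda(K)$ agents.* $\square$

We also need to control the agents who are not safe. Agent $i$ can *shorten* position $t$ *at level* $\tau$ if $u_i[a_{t-1}+1,a_t]\ge\tau$. If she cannot, then for every integer $J$,
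$$F_i(a_t)\ge J+\tau\quad\text{implies}\quad F_i(a_{t-1})\ge J. \tag{3}$$
Indeed, the premise gives $F_i(a_{t-1}+1)>J$, and (1) applies.

**Lemma 2.4.** *Let $s\ge1$ and $\tau\in\{c,1\}$. If an agent can shorten neither position $s$ at level $\tau$ nor any earlier position at level 1, then her excess is less than $\tau$.*

*Proof.* Let $b=\lfloor F_i(a_0)\rfloor$ and suppose that $F_i(a_s)\ge b+s+\tau$. By (3), $F_i(a_{s-1})\ge b+s$. Applying (3) repeatedly at level 1, we get $F_i(a_0)\ge b+1$, a contradiction. $\square$

**Lemma 2.5.** *Consider a chain of length $s\ge1$, a set $P$ of free agents, and $\tau\in\{c,1\}$. One can modify the chain, keeping $s$ and $a_s$ and not decreasing $a_0$, so that the agents of $P$ remain free and all other free agents have excess less than $\tau$. Every full position $t<s$ remains full. If $\tau=1$, the same holds for $t=s$.*

*Proof.* Suppose that a free agent outside $P$ can shorten a position $t<s$ at level 1, or the position $t=s$ at level $\tau$. We make her the owner of that position, free its former owner, and increase $a_{t-1}$ by one. The preceding arc, if any, only gains a good. The process terminates because the sum of the points grows while $a_s$ is fixed. At the end, Lemma 2.4 applies. $\square$

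## 3. Allocations Satisfying Almost All Agents

We begin with the case in which two agents may be unsatisfied.

**Proposition 3.1.** *On a cycle, some $\frac12$-sufficient allocation satisfies at least $n-2$ agents.*

*Proof.* For $\delta=\frac12$, every agent is near at every point. We apply Corollary 2.3 to a chain of length 0. $\square$

A single unsatisfied agent can still be guaranteed a positive fraction of her share.

**Theorem 3.2.** *Let $q=\lceil\sqrt n\rceil$. On a cycle, some $\frac1q$-sufficient allocation satisfies at least $n-1$ agents.*

*Proof.* Let $c=1/q$. If some agent accepts a single good, this good forms a chain of length 1. By (1), all agents are secure for this chain, and Corollary 2.3 applies. So, assume that every good is worth less than $c$ to every agent.

For $t=0,\dots,qn-1$, let $Q_t$ be the arc from the last point with $F_1\le t/q$ to the first point with $F_1\ge(t+1)/q$. Agent 1 accepts $Q_t$. At the interior points of $Q_t$ we have $t/q<F_1<(t+1)/q$. Hence the interiors of these arcs are disjoint modulo $m$ and contain no cuts of agent 1. The other agents have $n(n-1)$ cuts modulo $m$, counted with multiplicity. Thus, some $Q_t$ has at most $(n-1)/q<q$ cuts in its interior.

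Let $[a_0,a_1]$ be the shortest prefix of this $Q_t$ that some agent accepts, and give it to that agent. It is worth less than $2c$ to everybody. An agent who is not secure for this chain has a cut in the interior of $[a_0,a_1]$. So, the set $R$ of free agents who are not secure has at most $q-1$ elements.

We now append $n-2$ arcs. Each is the shortest next arc worth at least 1 to some free agent. It goes to such an agent, chosen from $R$ if possible. Each of these arcs is worth less than $1+c$ to every agent who is free when it is chosen. Secure free agents remain secure.

Let $\ell$ be the last free agent. If she is secure, the closing arc satisfies her. Otherwise $\ell\in R$. At most $q-2$ of the $n-2$ appended arcs went to agents of $R$, and she values each of the others below 1. Therefore,
$$u_\ell[a_0,a_{n-1}]<2c+(n-2)+(q-2)c=n-1,$$
and the closing arc satisfies her in this case too. $\square$

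Theorem 3.2 is asymptotically sharp. To show this, we slightly perturb equal values, in the spirit of the example with $2n$ goods in [9] and of the construction in [8].

Let $q\ge2$ be an integer, let $m=qn$, and let $0<\varepsilon m<1/q$. Divide the agents as evenly as possible into types $\theta=0,\dots,q-1$. The agents of type $\theta$ have the function
$$
F_\theta(x)=\begin{cases}(x-\theta)/q & \text{if } x\equiv\theta \pmod q,\\ (x-\theta)/q-\varepsilon\,(x\bmod m) & \text{otherwise.}\end{cases}
$$
We denote this instance by $I(n,q,\varepsilon)$.

An arc of $g$ goods has a value within $\varepsilon m$ of $g/q$. In particular, all goods have positive values. The agents are regular, and arcs of fewer than $q$ goods satisfy nobody. An arc $[x,x+q]$ with $x\not\equiv\theta\pmod q$ that avoids $v_m$ is worth $1-\varepsilon q$ to type $\theta$. Hence:

$(*)$ *A bundle that satisfies an agent of type $\theta$ starts at a point congruent to $\theta$ modulo $q$, or has more than $q$ goods, or contains $v_m$.*

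**Theorem 3.3.** *Let $q\ge2$, $n\ge q(q+1)$ and $c>1/q$. For small $\varepsilon$, no $c$-sufficient allocation for $I(n,q,\varepsilon)$ satisfies $n-1$ or more agents.*

*Proof.* Suppose that one does, and select $n-1$ satisfied agents. For small $\varepsilon$, the remaining agent has at least two goods. The selected agents hold consecutive arcs $[a_{t-1},a_t]$, $1\le t\le n-1$, each of at least $q$ goods.

The sequence $a_t-qt$ is therefore non-decreasing, and its total increase is at most $(qn-2)-q(n-1)=q-2$. It follows that at most $q-2$ of these arcs have more than $q$ goods. It also follows that some residue $\theta$ modulo $q$ is taken by no $a_t$. By $(*)$, at most $q-1$ selected agents are of type $\theta$. But there are at least $q+1$ agents of this type and only one agent was not selected, a contradiction. $\square$

## 4. Allocations Guaranteeing More Than One Half

In the constructions below, $c$ is $\frac23$ or $\frac34$. In both cases $c-2\delta\le\delta$. So, an agent with excess less than $c$ becomes right-safe after rejecting two consecutive arcs. This allows us to complete a chain whenever safe agents form a majority.

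**Lemma 4.1.** *Consider a chain of length $s$ with $f$ full positions. Let $K$ and $R$ be disjoint sets of free agents, where the agents of $K$ are safe and those of $R$ have excess less than $c$.*

*(a) If there are no other free agents and $|K|>|R|$, then some $c$-sufficient allocation satisfies at least $f+|K|-\lambda(K)$ agents.*

*(b) If there is exactly one other free agent $w$, with $u_w[a_0,a_s]\le s$, and $|K|\ge|R|+3$, then some $c$-sufficient allocation satisfies at least $f+|K|-\lambda(K)+1$ agents.*

*Proof.* (a) In a *step*, we append the offer of $K$ to the chain. There are two kinds of steps.

- If an agent of $R$ accepts the offer, she receives it. We then apply Lemma 2.5 with $P=K$ and $\tau=c$, and let $R$ be the new set of free agents outside $K$. This is an *$R$-step*, and it decreases $|R|$ by one.
- Otherwise, a claimant receives the offer and leaves $K$. This is a *$K$-step*.

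After two consecutive $K$-steps, all agents of $R$ are right-safe and we move them to $K$.

Thus, while $R\neq\emptyset$, the procedure runs in rounds. A round is an $R$-step, a $K$-step followed by an $R$-step, or two $K$-steps. At least three agents are free when a round begins, so it can be carried out. A round either empties $R$ or does not decrease $|K|-|R|$. At its end, $|K|>|R|$ and all excesses in $R$ are less than $c$. Once $R$ is empty, we finish as in Corollary 2.3.

By Lemma 2.2, all but at most $\lambda(K)$ agents of the original set $K$ obtain full positions. These positions and the $f$ original full positions remain full, though their owners may change. Indeed, Lemma 2.5 can spoil only a position just created by an $R$-step.

(b) We use the same procedure, except that $w$ takes the first offer worth at least 1 to her, ahead of all other agents. Until then, we include her in $P$. While she is free, her value for the whole chain is at most its length. So, if she never takes an offer, we serve all other agents and give her the closing arc, which satisfies her.

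Suppose that she takes an offer, which creates an additional full position. If $R=\emptyset$, we finish as before. Otherwise $|K|\ge|R|+2$, since she may have interrupted a round after one $K$-step. We apply Lemma 2.5 with $P=K$ and $\tau=1$. This keeps the new position full and makes all excesses in the updated set $R$ less than 1. After one more step of either kind, the excesses in $R$ are less than $c$ and $|K|>|R|$. We continue as in (a). $\square$

The next lemma supplies the initial sets of safe agents.

**Lemma 4.2.** *There are a chain of length 1 and a set $U$ of agents such that:*

*(a) every agent outside $U$ has excess less than $2c-1$;*

*(b) all agents of $U$ are left-near at one point;*

*(c) all free agents of $U$ are safe, or $U$ contains the owner and at least one other agent.*

*Proof.* Among the arcs accepted by at least one agent, let $[x,y]$ have the fewest goods. Set $a_0=x$ and $a_1=y$. By Lemma 2.4, all excesses are less than $c$. Let $U$ consist of the agents with excess at least $2c-1$, and choose the owner from $U$ if possible.

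Let $i\in U$ and $J=\lfloor F_i(x)\rfloor+1$, so that $J+2c-1\le F_i(y)<J+1$. She rejects $[x+1,y]$, so $F_i(x+1)>J-\delta$. By (1), $F_i(x+1)\le J$. Thus, she is left-near at $x+1$.

If she also rejects $[x,y]$, then $F_i(x)>J-\delta$, and she is left-safe with witness $J$. Hence, if some free agent of $U$ is not safe, she accepts $[x,y]$, and the owner was chosen from $U$. $\square$

When safe agents are too few for Lemma 4.1, we first serve as many other agents as possible. Let $\Pi_0$ be a chain of length $s_0$ with first point $p$. Let $K$ be a non-empty set of safe free agents that omits at least one free agent. Define $y_t$ for $t>s_0$ as in Section 2, and let $y_{s_0}$ be the last point of $\Pi_0$.

A chain of length $j$ is *admissible* if it has no owner in $K$ and
$$s_0\le j\le n-|K|-1,\qquad a_0\ge p,\qquad a_j=y_j.$$
The chain $\Pi_0$ is admissible. By (2), the agents of $K$ are safe for every admissible chain. If $j>s_0$, those who were right-safe are secure.

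An admissible chain is *extremal* if its length is maximum and, subject to this, the sum of its points is maximum. We denote its length by $j$ and the set of its free agents outside $K$ by $D$. We write $d=|D|=n-|K|-j\ge1$. Extremal chains have the following properties.

**(E1)** No agent $i\in D$ can shorten a position at level $c$, as this would increase the sum of the points. By Lemma 2.4, applied to initial parts of the chain, $e_i(t)<c$ for $1\le t\le j$.

**(E2)** If $d\ge2$, all agents of $D$ reject the offer $[y_j,y_{j+1}]$. Otherwise there would be a longer admissible chain.

**(E3)** If an agent of $D$ replaces the owner of an arc that she accepts, the new chain is extremal too.

**Lemma 4.3.** *Suppose that the agents of $K$ are right-safe for $\Pi_0$, that $j>s_0$, and that $d\le|K|-2$. Then some $c$-sufficient allocation satisfies at least $|K|+1$ agents.*

*Proof.* Take an extremal chain and an agent $w\in D$. The agents of $K$ are secure. If $w$ values some arc of the chain at 1 or more, she replaces its owner. The new chain is extremal and has a full position, and Lemma 4.1(a) applies by (E1). Otherwise $u_w[a_0,a_j]<j$, and Lemma 4.1(b) applies with $R=D\setminus\{w\}$. $\square$

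**Theorem 4.4.** *For $n\ge8$ agents and goods on a cycle, some $\frac23$-sufficient allocation satisfies at least $\lceil n/2\rceil+1$ agents.*

*Proof.* Let $c=\frac23$ and $h=\lceil n/2\rceil$. Note that $n-3\ge h+1$. Take the chain and the set $U$ from Lemma 4.2. The agents outside $U$ have excess less than $\frac13$, so they are right-safe. If all free agents of $U$ are safe, Corollary 2.3 satisfies at least $n-3$ agents.

Otherwise the owner is in $U$, so all agents outside $U$ are free and right-safe. The agents of $U$ are right-safe for a chain of length 0 in the reversed orientation. One of these two sets has at least $h$ elements. Thus, we have a chain $\Pi_0$ of length $s_0\le1$ and a set $K$ of exactly $h$ right-safe free agents. Take an extremal chain.

If $d=1$, then $j=n-h-1>s_0$ and Lemma 4.3 applies. If $d\ge2$, we give the offer to a claimant. By (E2), all excesses in $D$ decrease by more than $\frac13$. We finish by Corollary 2.3, distinguishing three cases.

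**Case 1.** $j>s_0$. The new position is full. By (E1), all $h+d-1$ free agents are right-safe. We satisfy at least $1+(h+d-1)-1\ge h+1$ agents.

**Case 2.** $j=s_0=1$. By (E1), all $n-2$ free agents are right-safe. We satisfy at least $n-3$ agents.

**Case 3.** $j=s_0=0$. The agents of $D$ with $e_i(0)<\frac23$ are now right-safe. The other agents of $D$ are left-safe with witness $\lfloor F_i(a_0)\rfloor+1$. All $n-1$ free agents are safe, and we satisfy at least $n-3$ agents. $\square$

We now turn to $c=\frac34$, where one rejection no longer makes an agent safe. Let $k$ be the largest number of agents who are near at one point.

Suppose that $W$ is a non-empty set of free agents with excess less than $\frac12$ in a chain of length $s$. For $i\in W$, let $z_i$ be the last point such that
$$F_i(z_i)\le\lfloor F_i(a_0)\rfloor+s+\tfrac54 .$$
If one more arc is appended, agent $i$ is right-safe exactly when the arc ends at or before $z_i$. Let $z=\min_{i\in W}z_i$ and $B(W)=\{i\in W: z_i=z\}$.

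**Lemma 4.5.** *Let $c=\frac34$, let $W$ be as above, and let $B=B(W)$.*

*(a) The agents of $B$ are right-near at $z$, so $|B|\le k$. They accept $[a_s,z+1]$. If this arc is appended, the agents of $W\setminus B$ are right-safe.*

*(b) If all free agents outside $W$ are safe and $n-s\ge2|B|$, then some $\frac34$-sufficient allocation satisfies at least $n-s-|B|-2$ agents.*

*Proof.* (a) Let $i\in B$ and $J=\lfloor F_i(a_0)\rfloor+s+1$. Since $F_i$ takes the value $J$, we have $J\le F_i(z)\le J+\frac14$. Moreover, $F_i(z+1)>J+\frac14$ and $F_i(a_s)<J-\frac12$, so she accepts $[a_s,z+1]$. For $i\in W\setminus B$, we have $z+1\le z_i$.

(b) Let $K$ be the set of free agents outside $W$. If $K\ne\emptyset$ and its offer ends at or before $z$, we give the offer to a claimant. All $n-s-1$ remaining agents are then safe, and Corollary 2.3 satisfies at least $n-s-3$ agents.

Otherwise, we give $[a_s,z+1]$ to an agent of $B$. The set $K'=K\cup(W\setminus B)$ consists of $n-s-|B|\ge|B|$ safe agents, and there are $|B|-1$ other free agents. We apply Lemma 2.5 with $P=K'$ and $\tau=c$, and then Lemma 4.1(a). $\square$

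The next lemma is the key to the coefficient $\frac34$. It shows that after a long extremal chain, the set $B$ can be made much smaller than $k$.

**Lemma 4.6.** *Let $c=\frac34$, and suppose that the extremal chains for $\Pi_0$ and $K$ have $d\ge2$. Then there is an integer $\beta$, with $1\le\beta\le d$, such that:*

*(a) $\beta=1$ or $\beta\le k-\lceil j/3\rceil$;*

*(b) if $j=0$ and some agent of $D$ has excess at most $\frac12$, then $\beta<d$;*

*(c) if $|K|+d>2\beta$, then some $\frac34$-sufficient allocation satisfies at least $|K|+d-\beta-3$ agents.*

*Proof.* For an extremal chain $\Pi$, let $\Pi^+$ be obtained by giving $[y_j,y_{j+1}]$ to a fixed claimant. The chain $\Pi^+$ has $|K|+d-1$ free agents. Let $W(\Pi)\subseteq D$ consist of those who are not safe for $\Pi^+$.

Let $i\in W(\Pi)$. By (E2), $e_i(j+1)<e_i(j)-\frac14<1$. If $e_i(0)\ge\frac34$, she would be left-safe with witness $\lfloor F_i(a_0)\rfloor+1$. Hence $e_i(0)<\frac34$. Using (E1) and the fact that she is not right-safe, we obtain
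$$e_i(t)<\tfrac34\ \ (0\le t\le j),\qquad e_i(j)>\tfrac12,\qquad \tfrac14<e_i(j+1)<\tfrac12. \tag{4}$$

If $W(\Pi)=\emptyset$ for some extremal $\Pi$, we take $\beta=1$ and use Corollary 2.3. Otherwise, (4) shows that $B(W(\Pi))$ is defined in $\Pi^+$ for every extremal $\Pi$. Choose $\Pi$ so that this set, denoted by $B$, is smallest, and let $\beta=|B|$. Assertion (c) follows from Lemma 4.5(b). For (b), note that the extremal chain is unique when $j=0$. By (4), the agent in question is not in $W(\Pi)$.

To prove (a), assume that $\beta\ge2$ and fix $\ell\in B$. We claim that $\ell$ accepts at least $\lceil j/3\rceil$ arcs of $\Pi$. We may assume that $j\ge1$. Since $e_\ell(j)\ge0$, it follows from (E1) and (3) that $e_\ell(t)\ge0$ for all $t\le j$. So, all these excesses lie in $[0,\frac34)$. Each rejection lowers the excess by more than $\frac14$, and therefore she does not reject three consecutive arcs. She also accepts the last arc, since $e_\ell(j)>\frac12$. Thus, she accepts at least $\lfloor(j-1)/3\rfloor+1=\lceil j/3\rceil$ arcs.

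Let $v$ own one of these arcs, and let $\Pi'$ be the extremal chain in which $\ell$ replaces $v$. The points have not changed. Hence $W(\Pi')$ consists of $W(\Pi)\setminus\{\ell\}$ and possibly $v$. If $v\notin W(\Pi')$ or $z_v>z$, then $B(W(\Pi'))=B\setminus\{\ell\}$. If $v\in W(\Pi')$ and $z_v<z$, then $B(W(\Pi'))=\{v\}$. Both possibilities contradict the minimality of $\beta$.

Therefore $v\in W(\Pi')$ and $z_v=z$. By Lemma 4.5(a), $v$ is right-near at $z$. So, the agents of $B$ and at least $\lceil j/3\rceil$ owners are near at $z$, which gives $\beta+\lceil j/3\rceil\le k$. $\square$

**Corollary 4.7.** *Let $c=\frac34$. If some chain has a set $K$ of safe free agents with $|K|\ge\max(k,2)$, then some $\frac34$-sufficient allocation satisfies at least $|K|-3$ agents.*

*Proof.* By Corollary 2.3, we may assume that some free agent is outside $K$. If the chain has length 0, we choose the orientation so that one such agent has excess at most $\frac12$. The agents of $K$ remain safe under this choice. Take an extremal chain.

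If $d=1$, the agent of $D$ has excess less than $\frac34$, and Lemma 4.1(a) applies. If $d\ge2$, take $\beta$ from Lemma 4.6. We have $\beta\le d$ and $\beta\le|K|$. The first inequality is strict if $\beta=1$ or $j=0$. In the remaining case $\beta<k$, so the second one is strict. Hence $|K|+d>2\beta$, and Lemma 4.6(c) applies. $\square$

**Lemma 4.8.** *Let $c=\frac34$, $n\ge3$ and $2k<n$. Then at least one of the following holds:*

*(a) some $\frac34$-sufficient allocation satisfies at least $n-k-3$ agents;*

*(b) $k\ge2$ and, in one of the two orientations, some chain of length at most 2 has at least $\lceil n/3\rceil$ right-safe free agents.*

*Proof.* Take the chain and the set $U$ from Lemma 4.2. Let $W$ be the set of free agents outside $U$. Their excesses are less than $\frac12$. Since $|U|\le k<n-1$, the set $W$ is non-empty. If all free agents of $U$ are safe, Lemma 4.5(b) gives (a).

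Otherwise $k\ge|U|\ge2$, and every agent belongs to one of the sets $U$, $B(W)$ and $W\setminus B(W)$. The agents of $U$ are right-safe for a chain of length 0 in the reversed orientation. By Lemma 4.5(a), the agents of $B(W)$ are right-safe for a chain of length 0, and those of $W\setminus B(W)$ are free and right-safe for a chain of length 2. The largest of the three sets gives (b). $\square$

**Theorem 4.9.** *For any number $n$ of agents and goods on a cycle, there is a $\frac34$-sufficient allocation satisfying at least $\lceil n/3\rceil-3$ agents. If $n\ge65$, there is one satisfying at least $\lceil n/3\rceil+1$ agents.*

*Proof.* For two agents, cut-and-choose satisfies both. Let $n\ge3$ and $h=\lceil n/3\rceil$.

If $k\ge\max(h,2)$, we apply Corollary 4.7 to $k$ agents who are near at one point. Otherwise $k=1$ or $k<h$, so $2k<n$ and Lemma 4.8 applies. Its alternative (a) suffices, because $n-k\ge h$. In alternative (b) we have $h>k\ge2$, and Corollary 4.7 applies. This proves the first assertion.

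Now let $n\ge65$, so that $h\ge22$ and $n-2h\ge21$. If $k\ge h+4$, Corollary 4.7 satisfies at least $h+1$ agents. So, assume that $k\le h+3$. Then $2k<n$ and $n-k-3\ge h+1$. By Lemma 4.8, we may assume that some chain $\Pi_0$ of length $s_0\le2$ has a set $K$ of exactly $h$ right-safe free agents. Its extremal chains satisfy $j=n-h-d$.

**Case 1.** $d\le h-2$. Then $j>2\ge s_0$, and Lemma 4.3 satisfies at least $h+1$ agents.

**Case 2.** $d\ge h-1$. Take $\beta$ from Lemma 4.6. If $\beta=1$, then clearly $d-\beta\ge4$. Otherwise $\beta\le h+3-j/3$, and
$$d-\beta\ \ge\ \frac{2d+n-4h-9}{3}\ \ge\ \frac{n-2h-11}{3}\ >\ 3 .$$
Thus, $d\ge\beta+4$ and $h\ge\beta-3$ in either situation. It follows that $h+d>2\beta$, and Lemma 4.6(c) satisfies at least $h+d-\beta-3\ge h+1$ agents. $\square$

Next, we show that the numbers $\lceil n/2\rceil+1$ and $\lceil n/3\rceil+1$ are best possible. Part (b) below extends an example for six agents from [9].

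**Proposition 4.10.** *(a) Let $q\ge2$ and $c>(q-1)/q$. For small $\varepsilon$, every $c$-sufficient allocation for $I(n,q,\varepsilon)$ satisfies at most $\lceil n/q\rceil+1$ agents.*

*(b) For $n\ge8$ and $c>\frac34$, a $c$-sufficient allocation of goods on a cycle need not exist.*

*Proof.* (a) For small $\varepsilon$, every agent needs at least $q$ goods. So, all bundles have exactly $q$ goods and start at points with the same residue modulo $q$. By $(*)$, only the agents of one type and the holder of $v_m$ can be satisfied.

(b) Let $m=2n$. Let $\varphi_0,\dots,\varphi_{n-1}$ be the first $n$ terms of the periodic sequence $\frac34,\frac12,\frac14,\frac34,\dots$, and read their indices modulo $n$. Set $F(2t)=t$ and $F(2t+1)=t+\varphi_t$. Let $\lceil n/2\rceil$ agents have the function $F(x)$, and the others the function $F(x-1)$.

No good is worth more than $\frac34$, so all bundles of a $c$-sufficient allocation have two goods. For one of the two types, these bundles have the values $1+\varphi_{t+1}-\varphi_t$. Such a value equals $\frac34$ unless $\varphi_{t+1}=\frac34$. Hence this type accepts at most $\lceil n/3\rceil<\lfloor n/2\rfloor$ bundles, which is too few. $\square$

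We can now describe the function $\sigma_n$.

**Theorem 4.11.** *Let $n\ge65$. There is a number $\gamma_n$, with $\sqrt n-2<1/\gamma_n<\sqrt n+1$, such that $\sigma_n(c)$ equals $n-1$, $n-2$, $\lceil n/2\rceil+1$ and $\lceil n/3\rceil+1$ on the intervals $(0,\gamma_n]$, $(\gamma_n,\frac12]$, $(\frac12,\frac23]$ and $(\frac23,\frac34]$, respectively.*

*Proof.* The last two values follow from Theorems 4.4 and 4.9 and from Proposition 4.10(a) with $q=2$ and $q=3$. By Proposition 4.10(b), it is not always possible to satisfy all $n$ agents.

Let $\gamma_n$ be the supremum of those $c$ for which $n-1$ agents can always be satisfied by a $c$-sufficient allocation. It is attained, since each instance has finitely many allocations. Theorem 3.2, and Theorem 3.3 with $q=\lfloor\sqrt n\rfloor-1$, give
$$\frac1{\lceil\sqrt n\rceil}\le\gamma_n\le\frac1{\lfloor\sqrt n\rfloor-1}.$$
Proposition 3.1 gives the value on $(\gamma_n,\frac12]$. $\square$

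The guarantees carry over to unicyclic graphs by the pruning method used for trees in [4].

**Corollary 4.12.** *Let $n\ge69$, and let $(c,g)$ be one of the pairs*
$$\left(\tfrac1{\lceil\sqrt n\rceil},\,n-1\right),\quad\left(\tfrac12,\,n-2\right),\quad\left(\tfrac23,\,\lceil\tfrac n2\rceil+1\right),\quad\left(\tfrac34,\,\lceil\tfrac n3\rceil+1\right).$$
*For any $n$ agents and goods on a unicyclic graph, some $c$-sufficient allocation satisfies at least $g$ agents.*

*Proof.* As in Proposition 2.1, we may assume that the agents are regular. Let $C$ be the cycle. For a node $v$ outside $C$, let $T_v$ consist of $v$ and the nodes it separates from $C$. We maintain the property that each of the $r$ remaining agents has an $r$-split of the remaining graph into bundles worth at least 1.

While $r\ge2$ and some $T_v$ is worth at least 1 to a remaining agent, we take an inclusion-minimal such set and give it to such an agent. Consider the split of any other remaining agent. By minimality, each of its bundles that meets $T_v$ contains $v$. So, $r-1$ of the bundles survive, and they extend to a split of the remaining connected graph.

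If we reach $r=1$, the last agent takes the rest and everybody is satisfied. Otherwise, when the process stops, every bundle in these splits meets $C$. Hence each tree attached to $C$ lies in the same bundle as its root. Contracting the trees to their roots gives a cycle on which all $r$ agents have maximin share at least 1.

We apply our results for cycles to these $r\le n$ agents. This settles the first two pairs. For $c=\frac23$, at most $\max(7,\lfloor r/2\rfloor-1)\le\lfloor n/2\rfloor-1$ agents are unsatisfied, where for $r<8$ we use Theorem 4.9. For $c=\frac34$, the number of unsatisfied agents is at most $\lfloor 2r/3\rfloor-1$ if $r\ge65$, and at most $\lfloor 2r/3\rfloor+3\le45$ otherwise. Both bounds are at most $\lfloor 2n/3\rfloor-1$ for $n\ge69$. $\square$

Finally, our constructions run in polynomial time for rational utilities. Maximin shares and optimal splits on unicyclic graphs can be computed in polynomial time [9], so the same holds for the reduction to regular agents. The points of each chain we use lie within an interval of length $m$. Hence an application of Lemma 2.5 takes at most $nm$ exchanges.

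Extremal chains need not be computed exactly. The proofs use (E1) and (E2) only for the chosen chain and for the chains obtained from it by one replacement as in (E3). They use the minimality of $|B|$ only among these chains. All these conditions can be tested in polynomial time. A violation yields an admissible chain that is longer, or has the same length and a larger sum of points, or has the same points and a smaller set $B$. Only polynomially many such improvements are possible.

## 5. Conclusions

We studied how many agents can keep their full maximin shares on a cycle when all agents are guaranteed a fraction of theirs. For $n\ge65$, this number changes only at $\gamma_n$, $\frac12$ and $\frac23$, and the guarantee ends at $\frac34$. All three drops already occur in instances where the goods have almost equal values. Arbitrary additive utilities cause no further loss, except possibly in the precise location of $\gamma_n$.

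Several questions remain open. We determined $1/\gamma_n$ only up to an additive constant. The bound $n\ge65$ comes from rough estimates, and we do not know the least $n$ from which the formula $\sigma_n(\frac34)=\lceil n/3\rceil+1$ holds. Our procedures also choose the satisfied agents according to their utilities. It would be interesting to know what can be guaranteed when these agents are named in advance.

## References

[1] H. Akrami, J. Garg, E. Sharma, S. Taki, Improving approximation guarantees for maximin share, in: Proceedings of EC 2024.

[2] X. Bei, H. Hummel, W. Suksompong, Ordinal maximin guarantees in graphical cake cutting, arXiv:2612.14111, 2026.

[3] V. Blažej, M. Dębski, Z. Lonc, M. Piecyk, P. Rzążewski, On approximate MMS allocations on restricted graph classes, arXiv:2508.06343, 2025.

[4] S. Bouveret, K. Cechlárová, E. Elkind, A. Igarashi, D. Peters, Fair division of a graph, in: Proceedings of IJCAI 2017.

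[5] E. Budish, The combinatorial assignment problem: approximate competitive equilibrium from equal incomes, Journal of Political Economy 119 (2011) 1061–1103.

[6] L. E. Dubins, E. H. Spanier, How to cut a cake fairly, American Mathematical Monthly 68 (1961) 1–17.

[7] E. Elkind, E. Segal-Halevi, W. Suksompong, Graphical cake cutting via maximin share, in: Proceedings of IJCAI 2021.

[8] H. Hosseini, A. Searns, Guaranteeing maximin shares: some agents left behind, in: Proceedings of IJCAI 2021.

[9] Z. Lonc, M. Truszczynski, Maximin share allocations on cycles, Journal of Artificial Intelligence Research 69 (2020) 613–655; arXiv:1905.03038.

[10] A. D. Procaccia, J. Wang, Fair enough: guaranteeing approximate maximin shares, in: Proceedings of EC 2014.
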